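# Rank, Spin and Precision in the Normalization of Vector Signal Tensor Products

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaunt and Vector Signal Tensor Products together reach every Clebsch-Gordan path, but they rescale each path by a different factor. Heyraud, Weller-Davies and Tilly proposed to remove these factors with a low-rank decomposition, and found rank two adequate for degrees below 20. We ask what normalization costs when rounding errors must stay under control. For degrees up to $L$, we prove that a normalization using $R$ pointwise products of signals of spin at most $S$, and losing at most $\beta\ge\log_2L$ bits, satisfies $R^2S^2\beta\gtrsim L$. Up to logarithms, this determines the optimal $R$ whenever $S$ or $\beta$ is polylogarithmic. In particular, stable normalization takes $\tilde\Theta(\sqrt L)$ Vector Signal Tensor Products, although polylogarithmically many Gaunt products suffice for the symmetric paths. Higher spins remove the obstruction. An explicit, stable formula with $O(\log L)$ products, of spins $1,3,9,\dots$ up to order $\sqrt L$, normalizes all antisymmetric paths within a constant factor.

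## 1 Introduction

Equivariant neural networks combine features through the Clebsch-Gordan Tensor Product (CGTP), whose cost grows quickly with the maximal degree $L$. The Gaunt Tensor Product (GTP) of Luo et al. [1] is faster because it multiplies signals on the sphere, but it misses the antisymmetric paths [2]. Xie et al. [3] recovered these paths with the Vector Signal Tensor Product (VSTP). Spin one is therefore enough for every coupling to be nonzero.

Heyraud et al. [4] then reduced the VSTP to a single Poisson bracket and addressed its normalization. The integral formulas return the CGTP multiplied by a coefficient $\tilde G^{l_3}_{l_1,l_2}$ or $\tilde V^{l_3}_{l_1,l_2}$. Dividing by it path by path would forfeit the speed-up, so they approximate its inverse by a short sum of separable terms. For $L<20$ they report that $\tilde G^{-1}$ needs one term and $\tilde V^{-1}$ needs two.

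However, such a fit only constrains triples that satisfy the triangle condition. The separable terms may be huge on the other triples. This is harmless in exact arithmetic, where the corresponding integrals vanish, but rounding errors do not obey selection rules. Are vector signals still enough when the normalization has to be numerically stable?

In this paper we show that stability has a polynomial price for vector signals, and that higher spins avoid it. Theorem 1 is a lower bound involving the number of products, their spin and the precision. Theorem 2 is an explicit formula with logarithmically many products. Theorem 3 shows that the exponents in Theorem 1 are optimal. The proofs are in Appendix A.

## 2 Background

We use complex harmonics and the conventions of [5]. Throughout, $L\ge2$. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ are absolute, and $\tilde\Theta$ hides powers of $\log L$.

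### 2.1 Clebsch-Gordan Tensor Products

A triple $\mathbf l=(l_1,l_2,l_3)\in\{0,\dots,L\}^3$ is a *path* if $|l_1-l_2|\le l_3\le l_1+l_2$. It is *even* (symmetric) or *odd* (antisymmetric) according to the parity of $J=l_1+l_2+l_3$. An equivariant bilinear map on features of degrees $0,\dots,L$ has the form

$$h_3^{l_3m_3}=\sum_{l_1,l_2}w(\mathbf l)\sum_{m_1,m_2}C^{l_3m_3}_{l_1m_1,l_2m_2}\,h_1^{l_1m_1}h_2^{l_2m_2}.\tag{1}$$

The normalized CGTP has $w=1$ on all paths.

### 2.2 Gaunt, Vector Signal and Spin-Weighted Tensor Products

For a unit vector $\hat r$, let $Z^s_{lm}(\hat r)$ be the conjugate of the Wigner function $D^l_{ms}$, evaluated at Euler angles equal to the azimuth of $\hat r$, its polar angle, and $0$. Up to normalization these are the spin-weighted harmonics, and $\sum_m|Z^s_{lm}|^2=1$. For an integer triple $\mathbf s$ with $s_1+s_2+s_3=0$, we write the $3j$ symbol as

$$W_{\mathbf s}(\mathbf l)=\begin{pmatrix}l_1&l_2&l_3\\ s_1&s_2&s_3\end{pmatrix}.$$

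Take complex weights $a(l),b(l),c(l)$ that vanish for $l<|s_1|$, $l<|s_2|$ and $l<|s_3|$ respectively. A *product* of spin $\mathbf s$ forms the signals

$$F_1=\sum_{l,m}(-1)^la(l)\,h_1^{lm}Z^{s_1}_{lm},\qquad F_2=\sum_{l,m}(-1)^lb(l)\,h_2^{lm}Z^{s_2}_{lm},$$

and returns

$$h_3^{l_3m_3}=(-1)^{s_3}c(l_3)\frac{\sqrt{2l_3+1}}{4\pi}\int_{\mathbb S^2}F_1F_2\,\overline{Z^{-s_3}_{l_3m_3}}\,\mathrm d\hat r.\tag{2}$$

By the product and orthogonality formulas for $D^l$, this is the map (1) with $w=a(l_1)b(l_2)c(l_3)W_{\mathbf s}(\mathbf l)$. On a product grid it costs $O(L^3)$ operations, whatever the spin [6].

A *layer* with $R$ products and spin at most $S$ is a sum

$$w(\mathbf l)=\sum_{r=1}^Ra_r(l_1)\,b_r(l_2)\,c_r(l_3)\,W_{\mathbf s^{(r)}}(\mathbf l),\qquad |s_i^{(r)}|\le S.\tag{3}$$

The GTP is one product of spin $\mathbf 0$. The bracket $\hat r\cdot(\nabla F_1\times\nabla F_2)$ of scalar signals used in [4] consists of two products, of spins $\pm(1,-1,0)$. The cross product of general vector signals [3] consists of six products of spin one. Thus a rank-$R$ normalization of any of these operations is a layer with $O(R)$ products and $S=1$.

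### 2.3 Other related works

Bochkarev et al. [7] and Li et al. [8] evaluate layers with low-rank path weights on grids, treating the rank as a parameter. Liang et al. [9] use spin-weighted harmonics as another way to make the odd couplings nonzero. We are not aware of an earlier lower bound for stable normalization, or of a proven asymptotic advantage of high spins over spin one.

Our stability measure is an entrywise version of the growth factor of a bilinear algorithm [10]. The lower bound uses a discounted determinant argument, known from linear bandits [11] and applied by Milo [12] to perturbed triangular matrices. Lemma 4 adapts it to entries that decay away from the diagonal. Theorem 3 uses Maurey's sampling method [13] on Fourier integrals, as is done for random features [14]. Lemma 2 is a uniform version, for small magnetic numbers, of the semiclassical description of $3j$ symbols [15].

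## 3 Stable Normalization of Antisymmetric Tensor Products

We define the *amplification* of the layer (3) as

$$A=\max_{\mathbf l\in\{0,\dots,L\}^3}\ \sum_{r=1}^R|a_r(l_1)b_r(l_2)c_r(l_3)|.$$

The maximum includes triples that are not paths. To see why, evaluate (2) by a cubature with polynomially many nodes and positive weights $\omega_p$. Let each pointwise multiplication incur an independent relative error of mean zero and variance $u^2$. For independent standard Gaussian inputs, the expected squared error in $h_3^{l_3}$ is

$$u^2\,\frac{2l_3+1}{16\pi^2}\Big(\sum_p\omega_p^2\Big)\sum_{l_1,l_2=0}^L\sum_{r=1}^R|a_r(l_1)b_r(l_2)c_r(l_3)|^2,$$

by independence and $\sum_m|Z^s_{lm}|^2=1$. The largest root-mean-square error is therefore $uA$, up to a factor polynomial in $L$ and $R$. In this sense the layer loses $\log_2A$ bits. We call it *stable* if $A\le L^{O(1)}$.

Our first result holds even if the paths only need to have comparable magnitudes.

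**Theorem 1.** *Let $S\ge1$ be an integer and let $\beta\ge\log_2L$. Suppose that a layer with $R$ products, spin at most $S$ and amplification at most $2^\beta$ satisfies $1\le|w|\le\kappa$ on all odd paths. Then*

$$R\gtrsim\frac{1}{\kappa^2S}\sqrt{\frac L\beta}.$$

*Proof.* See Section A.2.

A stable normalization with polylogarithmically many products must therefore use spins of order $\sqrt L$, up to logarithms. Such spins are sufficient. For $\delta>0$, define

$$E(l_1,l_2,l_3)=-\sin\Big(\frac{\pi J}2\Big)\sqrt{l_1l_2}\,\Bigg(2W_{(1,-1,0)}(\mathbf l)+\sum_{\substack{k\ge1\\ 9^k\le\delta\min(l_1,l_2)}}3^{-k/2}\,W_{(3^k,-3^k,0)}(\mathbf l)\Bigg).\tag{4}$$

**Theorem 2.** *There is an absolute constant $\delta\in(0,1]$ such that*

$$w(\mathbf l)=E(l_1,l_2,l_3)+E(l_2,l_3,l_1)+E(l_3,l_1,l_2)$$

*satisfies $w\asymp1$ on all odd paths and $w=0$ on all even paths. It is a layer with at most $6(1+\log_9L)$ products, spin at most $\sqrt L$ and amplification $O(L)$.*

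*Proof.* See Section A.3.

The next result covers both parities and any accuracy, with a prescribed budget of spin and precision.

**Theorem 3.** *There is an absolute constant $C_0$ with the following property. For every integer $S\ge1$, every $\beta\ge C_0\log L$ and every $0<\varepsilon\le1/2$, some layer of spin at most $S$ and amplification at most $2^\beta$ satisfies $|w-1|\le\varepsilon$ on all paths and has*

$$R\lesssim\frac{\log^7L}{\varepsilon^2}\left(\frac1{\sqrt\varepsilon}+\sqrt{\frac L{S^2+\beta}}\right).$$

*Its even part consists of $O(\varepsilon^{-2}\log^7L)$ GTPs.*

*Proof.* See Section A.4.

These results have a geometric interpretation. View a path as a triangle, with exterior angle $\theta$ between the sides $l_1$ and $l_2$. Up to separable factors, the VSTP coefficient has size $\sqrt{\sin\theta}$, so it is too small on nearly flat triangles. For $s\ll\sqrt{\min(l_1,l_2)}$, spin $(s,-s,0)$ replaces it by approximately $\sin(s\theta)/\sqrt{\sin\theta}$. The flattest triangles have $\theta\asymp L^{-1/2}$, which explains the threshold $S\asymp\sqrt L$. Equation (4) adds up these profiles into a Weierstrass series of size $\sqrt{\sin\theta}$, which cancels the denominator.

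## 4 Rank-Spin-Precision Tradeoff of Integral-Based Tensor Products

Fix $0<\varepsilon\le1/2$. Let $R^*(L,S,\beta)$ be the least number of products in a layer of spin at most $S$ and amplification at most $2^\beta$ with $|w-1|\le\varepsilon$ on all paths.

**Corollary 4.** *For $1\le S\le\sqrt L$ and $C_0\log L\le\beta\le L$,*

$$R^*(L,S,C_0\log L)=\tilde\Theta\big(\sqrt L/S\big),\qquad R^*(L,1,\beta)=\tilde\Theta\big(\sqrt{L/\beta}\big).$$

*Proof.* The upper bounds are Theorem 3, where we may assume $C_0\ge2$. For the lower bounds, apply Theorem 1 to $2w$, with $\kappa=3$ and one more bit. ∎

Rank alone does not reveal this tradeoff. The weight $e^{-\tau(l_1+l_2-l_3)}$ is separable and isolates flat triangles in a single term, but it reaches $e^{\tau L}$ outside the set of paths. Theorem 1 shows that every choice of weights has a comparable defect: a normalization with polylogarithmically many VSTPs loses $L/\operatorname{polylog}L$ bits.

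With grid evaluation, the best stable VSTP layer thus costs $L^{3.5}$ operations up to logarithms. Spins up to $\sqrt L$ reduce this to $L^3$ up to logarithms. Learnable weights of rank $R'$ can be placed on top of the normalization by multiplying the number of products by $R'$.

## 5 Normalization at Fixed Rank

Theorem 1 also determines how the fits of [4] extend to large degrees. For any stable decomposition of $\tilde V^{-1}$ of fixed rank, the ratio between the largest and smallest normalized odd couplings is at least of order $(L/\log L)^{1/4}$.

Rank one nearly attains this. In the notation of Section A.1, $|\tilde V|$ is a separable multiple of $|U|$, and Equation (6) gives

$$|U|\,(l_1l_2l_3)^{-1/4}\asymp\min(x_1,x_2,x_3)^{1/4}\in[1,L^{1/4}].$$

Hence passing from rank one to any fixed rank gains at most a factor of order $(\log L)^{1/4}$ in the stable regime. This is compatible with the experiments of [4], where $L^{1/4}<2.1$.

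The two parities differ because $\tilde G^{-1}$ is small on flat triangles, whereas $\tilde V^{-1}$ peaks there. A few bounded trigonometric weights can produce a zero along the boundary of the set of paths. Producing the peak takes polynomially many.

## 6 Conclusion

Vector signals reach every Clebsch-Gordan path, but normalizing them stably takes $\tilde\Theta(\sqrt L)$ products. Raising the spin to $S$ divides this number by $S$, up to logarithms, until $S$ reaches $\sqrt L$. At that point Equation (4) gives an explicit normalization within a constant factor.

The lower bound concerns layers of the form (3), and not arbitrary algorithms for the CGTP. When $S$ and $\beta$ are both large, Theorems 1 and 3 leave a gap of at most $\min(S,\sqrt\beta)$ beyond logarithms. We have not optimized constants or logarithms, and we make no claim of a speed-up at the small degrees used in current interatomic potentials.

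## A Appendix

Write $\lambda(l)=l(l+1)$ and $\lambda_i=\lambda(l_i)$. For a path, set

$$g=\lfloor J/2\rfloor,\qquad x_0=g+1,\qquad x_i=g+1-l_i\quad(i=1,2,3).$$

Then $1\le x_i\le L+1$ and $x_i\le x_0\le x_1+x_2+x_3$ for $i=1,2,3$. On odd paths, $l_1=x_2+x_3-1$ and $l_1+l_2-l_3=2x_3-1$, and likewise cyclically.

We use the standard facts that $|W_{\mathbf s}|\le1$, that $W_{-\mathbf s}=(-1)^JW_{\mathbf s}$, and that $3j$ symbols are invariant under cyclic permutations of their columns. A function of $\mathbf l$ is *separable* if it has the form $a(l_1)b(l_2)c(l_3)$.

### A.1 Coupling Coefficients

On odd paths, put $f_s=W_{(s,-s,0)}(\mathbf l)$ and $U=\sqrt{\lambda_1\lambda_2}\,f_1$. We start from two classical evaluations [5, Ch. 8; 16]:

$$W_{\mathbf 0}=(-1)^g\,\frac{g!}{\prod_i(g-l_i)!}\sqrt{\frac{\prod_i(2g-2l_i)!}{(2g+1)!}}\qquad(J\text{ even}),$$

$$U=-\tfrac12\sqrt{(J+1)(J-2l_1)(J-2l_2)(J-2l_3+1)}\;W_{\mathbf 0}(l_1,l_2,l_3-1)\qquad(J\text{ odd}).$$

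For integers $x\ge1$, define positive numbers by $\mu(x)^2=4^{1-x}\binom{2x-2}{x-1}$ and $\nu(x)^2=(2x-1)\mu(x)^2$. They satisfy

$$\mu(x)\asymp x^{-1/4},\quad\nu(x)\asymp x^{1/4},\quad\frac{\mu(x+1)^2}{\mu(x)^2}=1-\frac1{2x},\quad\frac{\nu(x+1)^2}{\nu(x)^2}=1+\frac1{2x}.\tag{5}$$

The two evaluations become

$$W_{\mathbf 0}=(-1)^g\,\frac{\mu(x_1)\mu(x_2)\mu(x_3)}{\nu(x_0)},\qquad U=(-1)^{g+1}\,\frac{\nu(x_1)\nu(x_2)\nu(x_3)}{2\mu(x_0+1)}.\tag{6}$$

Hence $|W_{\mathbf 0}|\asymp(x_0x_1x_2x_3)^{-1/4}$ on even paths, and $|U|\asymp(x_0x_1x_2x_3)^{1/4}$ on odd paths.

For an odd path, let $d=\min(l_1,l_2)$, and define $\theta$ by

$$\cos\theta=\frac{\lambda_3-\lambda_1-\lambda_2}{2\sqrt{\lambda_1\lambda_2}}.$$

**Lemma 1.** *The angle $\theta\in(0,\pi)$ is well defined, and*

$$\theta^2\asymp x_3/d,\qquad\sqrt{l_1l_2}\,|f_1|\asymp\sqrt{\sin\theta}.$$

*Proof.* For $l\ge1$ we have $l+0.4<\sqrt{\lambda(l)}<l+0.5$. Thus $\sqrt{\lambda_1}+\sqrt{\lambda_2}-\sqrt{\lambda_3}\asymp x_3$, and likewise cyclically. The numbers $\sqrt{\lambda_i}$ are therefore the sides of a nondegenerate triangle with exterior angle $\theta$. Its perimeter is $\asymp x_0\asymp\max(l_1,l_2)$. Factoring $1-\cos\theta$ and applying Heron's formula give

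$$1-\cos\theta\asymp\frac{x_0x_3}{l_1l_2},\qquad\sin\theta\asymp\frac{\sqrt{x_0x_1x_2x_3}}{l_1l_2}.$$

Both claims follow, the second by (6). ∎

**Lemma 2.** *There is an absolute constant $\delta_0>0$ with the following property. On an odd path, let $s$ be a positive integer with $s=1$ or $s^2\le\delta_0d$. Put $\rho_s=f_s/f_1$ and $M_s=\min(s,1/\sin\theta)$. Then*

$$|\rho_s|\le2M_s,\qquad\Big|\rho_s-\frac{\sin s\theta}{\sin\theta}\Big|\lesssim\frac{s^4}{d^2}M_s,\qquad\sqrt{l_1l_2}\,|f_s|\lesssim\sqrt s.$$

*Proof.* The first two claims are trivial for $s=1$, so let $s\ge2$. The vector $\sum_kf_k|l_1,k\rangle|l_2,-k\rangle$ has total angular momentum $l_3$. Its Casimir equation reads

$$e_kf_{k+1}+e_{k-1}f_{k-1}=(\lambda_3-\lambda_1-\lambda_2+2k^2)f_k,\qquad e_k=\sqrt{(\lambda_1-\lambda(k))(\lambda_2-\lambda(k))}.$$

For $0\le k<s$, we have $e_k=\sqrt{\lambda_1\lambda_2}\,(1+O(s^2/d^2))$. Let $\rho^*=\max_{0\le k\le s}|\rho_k|$. Dividing by $e_kf_1$ gives

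$$\rho_{k+1}-2\cos\theta\,\rho_k+\rho_{k-1}=\eta_k,\qquad|\eta_k|\lesssim s^2d^{-2}\rho^*\qquad(1\le k<s).$$

Here $\rho_0=0$ and $\rho_1=1$. With $u_k=\sin k\theta/\sin\theta$, the solution is

$$\rho_k=u_k+\sum_{j=1}^{k-1}u_{k-j}\eta_j.$$

For $k\le s$ we have $|u_k|\le M_s\le s$, so $|\rho_k-u_k|\lesssim s^4d^{-2}\rho^*$. If $\delta_0$ is small, this error is at most $\rho^*/2$. Thus $\rho^*\le2M_s$, which proves the first two claims. The third follows from Lemma 1 and $M_s\le\sqrt{s/\sin\theta}$. ∎

The next lemma compares every spin triple with the VSTP. Put $\mathcal N_k(l)=\sqrt{(l+|k|)!/(l-|k|)!}$.

**Lemma 3.** *If $S\ge1$ and $\max_i|s_i|\le S$, there is a real polynomial $p_{\mathbf s}$ of total degree less than $S$ such that*

$$\widehat W_{\mathbf s}:=W_{\mathbf s}\prod_{i=1}^3\mathcal N_{s_i}(l_i)=p_{\mathbf s}(\lambda_1,\lambda_2,\lambda_3)\,U$$

*on every odd path with $\min_il_i\ge S$.*

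*Proof.* Let $\mathbf e_i$ be the coordinate vectors. The lowering operator annihilates the $3j$ tensor. For $t_1+t_2+t_3=-1$ and $|t_i|\le S$, this gives

$$\sum_i\sqrt{\lambda_i-t_i(t_i+1)}\;W_{\mathbf t+\mathbf e_i}=0.$$

Multiplying by $\prod_i\mathcal N_{t_i}(l_i)$ yields

$$\sum_{i:\,t_i\ge0}\widehat W_{\mathbf t+\mathbf e_i}=-\sum_{i:\,t_i<0}\big(\lambda_i-t_i(t_i+1)\big)\widehat W_{\mathbf t+\mathbf e_i}.\tag{7}$$

Call $\max_i|s_i|=\frac12\sum_i|s_i|$ the level of $\mathbf s$. The triples on the left of (7) lie one level above those on the right. We show by induction that $\deg p_{\mathbf s}<k$ at level $k\ge1$, using $\widehat W_{-\mathbf s}=-\widehat W_{\mathbf s}$.

First, $\widehat W_{\mathbf 0}=0$. Taking $\mathbf t=-\mathbf e_i$ then shows that all six values at level one are $\pm U$.

Let $k\ge2$. If $\mathbf s$ has no zero entry, we may change its sign so that exactly one entry $s_i$ is positive. For $\mathbf t=\mathbf s-\mathbf e_i$, the left side of (7) is then $\widehat W_{\mathbf s}$ alone, and the induction hypothesis applies on the right. Otherwise $\mathbf s=(k,-k,0)$, up to relabeling. For $\mathbf t=(k-1,-k,0)$, the left side is $\widehat W_{\mathbf s}+\widehat W_{(k-1,-k,1)}$, and the second term has just been treated. ∎

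### A.2 Proof of Theorem 1

We first prove a matrix inequality by the determinant method of [11, 12]. We then apply it to a slice of the layer that crosses the boundary of the set of paths.

**Lemma 4.** *Let $N$ be a complex $n\times n$ matrix of rank $r$ whose entries have modulus at most $M$. Suppose that $|N_{ii}|\ge1$ for all $i$, and that $|N_{ij}|\le\kappa(i-j)^{-1/4}$ for $i>j$, where $\kappa\ge1$. Then*

$$n\le144\,\kappa^4r^2\ln(1+n^2M^2).$$

*Proof.* An orthonormal basis of the column space gives $N_{ij}=u_i^*v_j$, with $u_i,v_j\in\mathbb C^r$, $\|u_i\|\le1$ and $\|v_j\|^2\le nM^2$. Put $\tau=(12\kappa^2r)^{-2}$, $H_0=I$, and

$$K_i=I+\sum_{j<i}e^{-\tau(i-j)}v_jv_j^*,\qquad H_i=K_i+v_iv_i^*.$$

Then $K_i\succeq e^{-\tau}H_{i-1}$. The bound below the diagonal gives

$$u_i^*K_iu_i\le1+\kappa^2\sum_{k\ge1}e^{-\tau k}k^{-1/2}\le1+\kappa^2\sqrt{\pi/\tau}\le36\kappa^4r.$$

By Cauchy-Schwarz, $1\le|u_i^*v_i|^2\le(u_i^*K_iu_i)(v_i^*K_i^{-1}v_i)$. Since $\det H_i=(1+v_i^*K_i^{-1}v_i)\det K_i$, we obtain

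$$\ln\frac{\det H_i}{\det H_{i-1}}\ge\ln\Big(1+\frac1{36\kappa^4r}\Big)-r\tau\ge\frac1{72\kappa^4r}-\frac1{144\kappa^4r}=\frac1{144\kappa^4r}.$$

Sum over $i$ and use $\det H_n\le(1+n^2M^2)^r$. ∎

We also need the inequality of the Markov brothers [17]. For a real polynomial $q$ of degree at most $S$, with supremum norm $\|q\|_I$ on an interval $I$, and for $k\le S$, it states that

$$\|q^{(k)}\|_I\le\Big(\frac2{|I|}\Big)^k\prod_{j=0}^{k-1}\frac{S^2-j^2}{2j+1}\,\|q\|_I.$$

In particular, for all $k\ge0$,

$$\frac{\|q^{(k)}\|_I}{k!}\le\frac{(4S^2/|I|)^k}{(2k)!}\,\|q\|_I.\tag{8}$$

**The slice.** Let $m=\lfloor L/6\rfloor$. If $m<4S^2$, the theorem follows from $R\ge1$. Assume $m\ge4S^2$, and put

$$t=\min(S,\beta),\qquad n=\lfloor mt^2/S^2\rfloor.$$

Then $mt^2/(2S^2)\le n\le m$. Consider the triples

$$\mathbf l(i,j)=(2m+2i,\ 2m+1,\ 4m+2j).$$

For $1\le i,j\le n$, they lie in $\{0,\dots,L\}^3$ and have odd sum. They are paths exactly when $i\ge j$. In that case $x_3=i-j+1$ and $x_0,x_1,x_2\asymp m$, so

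$$|U(\mathbf l(i,j))|\asymp m^{3/4}(i-j+1)^{1/4}.\tag{9}$$

**One spin triple.** Fix $\mathbf s$ with $\max_i|s_i|\le S$. Write $z_j=\lambda(4m+2j)$ and $\gamma_j=\mathcal N_{s_3}(4m+2j)$. For $1\le i\le n$ and $i-m\le j\le i$, the triple $\mathbf l(i,j)$ is an odd path with all degrees at least $2m\ge S$. By Lemma 3, there is a real polynomial $q_i$ of degree less than $S$ such that

$$\frac{W_{\mathbf s}(\mathbf l(i,j))}{U(\mathbf l(i,j))}=\frac{q_i(z_j)}{\gamma_j}\qquad(i-m\le j\le i).$$

Since $|W_{\mathbf s}|\le1$, $|U|\gtrsim1$ and $\gamma_j$ is nondecreasing, we have $|q_i(z_j)|\lesssim\gamma_i$ at these nodes.

We pass from the nodes to the interval $I=[z_{i-m},z_i]$ as in [18]. Its length is at least $12m^2$, and consecutive nodes are at most $24m$ apart. By (8) with $k=1$, the value of $q_i$ at any point of $I$ differs from its value at the nearest node by at most $(2S^2/m)\|q_i\|_I\le\frac12\|q_i\|_I$. Therefore $\|q_i\|_I\lesssim\gamma_i$.

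Now let $1\le i,j\le n$ be arbitrary. We have $|z_j-z_i|\le24mn$, and so

$$4S^2|z_j-z_i|/|I|\le8S^2n/m\le(3\beta)^2.$$

The identity $\mathcal N_k(l+1)^2/\mathcal N_k(l)^2=(l+1+|k|)/(l+1-|k|)$ gives $\gamma_i/\gamma_j\le e^{Sn/m}\le e^\beta$. Expand $q_i$ around $z_i$. By (8), the term of order $k$ in $q_i(z_j)/\gamma_j$ has modulus

$$\lesssim e^\beta\,\frac{(3\beta)^{2k}}{(2k)!}\le e^{7\beta}4^{-k}.$$

Let $T^{\mathbf s}_{ij}$ be the sum of the terms with $k<k_0:=\min(S,\lceil C_1\beta\rceil)$, where $C_1$ is a large absolute constant. Then $|T^{\mathbf s}_{ij}|\lesssim e^{7\beta}$. The truncation error is $O(e^{7\beta}4^{-C_1\beta})$, and it is zero if $k_0=S$. Moreover, $\gamma_jT^{\mathbf s}_{ij}$ is a polynomial in $z_j$ of degree less than $k_0$, with coefficients depending only on $i$. Hence $\operatorname{rank}T^{\mathbf s}\le k_0\lesssim t$.

**The whole layer.** Define

$$N_{ij}=m^{3/4}\sum_{r=1}^Ra_r(2m+2i)\,b_r(2m+1)\,c_r(4m+2j)\,T^{\mathbf s^{(r)}}_{ij}.$$

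This matrix has rank $O(Rt)$. Because $A\le2^\beta$ and $m\le2^\beta$, all its entries are at most $e^{O(\beta)}$ in modulus, including those with $i<j$. For $i\ge j$,

$$N_{ij}=m^{3/4}\,\frac{w(\mathbf l(i,j))}{U(\mathbf l(i,j))}+O\big(m^{3/4}2^\beta e^{7\beta}4^{-C_1\beta}\big).$$

By (9), the main term has modulus $\gtrsim m^{-1/4}$. For $C_1$ large enough, the error is at most half of that modulus. Thus $|N_{ii}|\gtrsim1$, and $|N_{ij}|\lesssim\kappa(i-j)^{-1/4}$ for $i>j$. Applying Lemma 4 to a constant multiple of $N$ gives

$$\frac{mt^2}{2S^2}\le n\lesssim\kappa^4R^2t^2\beta.$$

Hence $L\lesssim\kappa^4R^2S^2\beta$. ∎

### A.3 Proof of Theorem 2

The factor $-\sin(\pi J/2)$ is a sum of two separable terms. It equals $(-1)^{g+1}$ on odd paths and zero on even paths. The cutoff in (4) is the product of a condition on $l_1$ and a condition on $l_2$, so it is separable too. With the cyclic invariance of $3j$ symbols, this proves all the claims except $w\asymp1$.

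Fix an odd path. Let $K\ge0$ be the largest integer such that the spin $3^K$ occurs in (4). Write $\alpha_0=2$ and $\alpha_k=3^{-k/2}$ for $k\ge1$. Put $\vartheta=\min(\theta,\pi-\theta)$, so that $\sin s\theta=\sin s\vartheta$ for odd $s$. Define

$$\Sigma=\sum_{k=0}^K\alpha_k\sin(3^k\vartheta),\qquad\Sigma^*=\sum_{k=0}^K\alpha_k\min(1,3^k\vartheta).$$

Summing geometric series gives $\Sigma^*\asymp\min(\sqrt\vartheta,\,3^{K/2}\vartheta)$.

We claim that $\Sigma\asymp\Sigma^*$, with constants independent of $\delta$. Only the lower bound needs proof. Let $j\ge0$ be the integer with $y:=3^j\vartheta\in(\pi/3,\pi]$. If $K<j$, all the angles lie in $(0,\pi/3]$, and the claim holds term by term.

If $K\ge j$, the terms with $k\le j$ are nonnegative. Those with $k>j$ have total modulus at most

$$3^{-j/2}/(\sqrt3-1)<1.37\cdot3^{-j/2}.$$

When $j=0$, the first term is $2\sin\vartheta\ge\sqrt3$, since $\pi/3<\vartheta\le\pi/2$. When $j\ge1$, the terms $k=j-1$ and $k=j$ contribute at least

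$$3^{-j/2}\big(\sqrt3\sin(y/3)+\sin y\big)>1.45\cdot3^{-j/2}.$$

Indeed, the function in parentheses is concave on $[\pi/3,\pi]$, with endpoint values $1.458\ldots$ and $1.5$. In both cases $\Sigma\ge0.08\cdot3^{-j/2}\gtrsim\sqrt\vartheta\gtrsim\Sigma^*$, which proves the claim.

For $\delta\le\delta_0$, Lemma 2 gives

$$\sin\theta\sum_{k=0}^K\alpha_k\rho_{3^k}=\Sigma+O(\delta^2\Sigma^*),$$

the term $k=0$ being exact. Fix $\delta$ so small that the right side is $\asymp\Sigma^*$. By (6), $(-1)^{g+1}f_1=|f_1|$. Lemma 1 now yields

$$E(\mathbf l)=\sqrt{l_1l_2}\,|f_1|\sum_{k=0}^K\alpha_k\rho_{3^k}\asymp\frac{\Sigma^*}{\sqrt\vartheta}\asymp\min\big(1,\sqrt{3^K\vartheta}\big).$$

All three cyclic terms of $w$ are therefore positive and bounded.

Finally, consider the term in which the largest degree comes last. Its interior angle $\pi-\theta$ is at least $\pi/3$, so $\vartheta\ge\theta/2\gtrsim d^{-1/2}$ by Lemma 1. The maximality of $K$ gives $9^{K+1}>\delta d$. Hence $3^K\vartheta\gtrsim1$, and this term is bounded below. ∎

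### A.4 Proof of Theorem 3

We split the paths into dyadic cells. For each cell we build a short layer that varies slowly on the cell and is not too large elsewhere. We then correct it with random separable weights.

**Cells.** For $X\in\{1,2,4,\dots\}$, let $\chi_X$ equal $1$ at $X$, vanish outside $(X/2,2X)$, and be linear on $[X/2,X]$ and on $[X,2X]$. Then $\sum_X\chi_X(x)=1$ for $x\ge1$.

A *cell* $Q$ is specified by a parity and a triple $(X_1,X_2,X_3)$. It consists of the paths of that parity with $X_i/2<x_i<2X_i$ for $i=1,2,3$. There are $B\lesssim\log^3L$ nonempty cells. Put $\chi_Q=\prod_{i=1}^3\chi_{X_i}(x_i)$ on $Q$ and $\chi_Q=0$ on the other paths, so that $\sum_Q\chi_Q=1$. Write

$$X_0=\max(X_1,X_2,X_3),\qquad P=(X_0X_1X_2X_3)^{1/4}.$$

On $Q$ we have $X_0/2<x_0<6X_0$.

For a fixed parity, each $x_i$ is an affine function of $\mathbf l$. Inside weights, $x_i$ denotes this affine function, extended to all triples. Exponentials of the $x_i$ are then separable.

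Call a function $\phi$ on an interval of integers *slow at scale $X$* if $|\phi|\lesssim1$ and $|\phi(x+1)-\phi(x)|\lesssim1/X$. Put

$$H=\Big(\frac1\varepsilon+\frac L{S^2+\beta}\Big)^{1/4}.$$

For each nonempty cell we construct a layer $\psi_Q$ with the following properties.

1. It has at most eight products, spin at most $S$, and amplification $O(L^2e^{\beta/4})$.
2. It vanishes on paths of the opposite parity, and $|\psi_Q|\lesssim H$ on all paths.
3. On $Q$ we have $\psi_Q\prod_{i=0}^3\phi_i(x_i)=1+\eta_Q$ with $|\eta_Q|\le\varepsilon/2$. Each $\phi_i$ is slow at scale $X_i$ on the interval for $x_i$ given above.

**Even cells.** Take

$$\psi_Q=\mathrm i^J\,P\,W_{\mathbf 0}\prod_{i=1}^3\sin\frac{x_i}{2X_i}.$$

Expanding the sines gives eight GTPs, with amplification at most $P\lesssim L$.

Choose $j\in\{1,2,3\}$ with $X_j=X_0$. By (6) and $x_0\ge x_j$, on even paths we have

$$|\psi_Q|\lesssim\Big(\frac{X_j}{x_j}\Big)^{1/4}\prod_{i=1}^3\Big(\frac{X_i}{x_i}\Big)^{1/4}\min\Big(1,\frac{x_i}{X_i}\Big)\le1.$$

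So property 2 holds with $1$ in place of $H$.

Property 3 holds with $\eta_Q=0$ and

$$\phi_0(x)=\frac{\nu(x)}{X_0^{1/4}},\qquad\phi_i(x)=\frac1{X_i^{1/4}\,\mu(x)\sin(x/2X_i)}\quad(i=1,2,3).$$

These functions are slow by (5), since the arguments of the sines lie in $(1/4,1)$.

**Odd cells.** By cyclic invariance, we may assume that $X_3$ is the smallest of $X_1,X_2,X_3$. Put $Y=\min(X_1,X_2)$, so that $X_1X_2=X_0Y$. Let $\iota$ be the separable indicator of the conditions

$$X_2/2<l_1<4X_2,\qquad X_1/2<l_2<4X_1.$$

It equals $1$ on $Q$, and $d>Y/2$ on its support. For a small absolute constant $\delta_1$, set

$$s=\max\Big(1,\ \min\big(S,\ \lfloor\delta_1\sqrt{\varepsilon Y/X_3}\rfloor\big)\Big),\qquad\tau=\min\Big(\frac1{X_3},\frac\beta{2L}\Big),$$

and take

$$\psi_Q=-\sin\Big(\frac{\pi J}2\Big)\,\iota\,e^{-\tau x_3}\,\frac{\sqrt{\lambda_1\lambda_2}}{sP}\,W_{(s,-s,0)}.$$

This layer has two products. On all triples we have $x_3\ge-L/2$, so $e^{-\tau x_3}\le e^{\beta/4}$. This proves property 1.

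For small $\delta_1$, Lemma 2 applies to every odd path in the support of $\iota$. On such a path,

$$\psi_Q=e^{-\tau x_3}\,\frac{|U|}P\,\frac{\rho_s}s.\tag{10}$$

We bound this in two ways. The last estimate of Lemma 2 gives

$$|\psi_Q|\lesssim\frac{\sqrt{X_1X_2}}{P\sqrt s}=\Big(\frac Y{X_3s^2}\Big)^{1/4}\lesssim\Big(\frac1\varepsilon+\frac L{S^2}\Big)^{1/4},$$

because either $s=S$ or $s\ge\frac12\delta_1\sqrt{\varepsilon Y/X_3}$. On the other hand, $x_1\le l_2\lesssim X_1$, $x_2\le l_1\lesssim X_2$ and $x_0\le l_1+l_2\lesssim X_0$. Using $|\rho_s|\le2s$ in (10), we get

$$|\psi_Q|\lesssim(x_3/X_3)^{1/4}e^{-\tau x_3}\lesssim(\tau X_3)^{-1/4}\lesssim(1+L/\beta)^{1/4}.$$

The smaller of the two bounds is $O(H)$, which proves property 2.

For property 3, take $\eta_Q=\rho_s/s-1$ and

$$\phi_0(x)=2X_0^{1/4}\mu(x+1),\qquad\phi_i(x)=\frac{X_i^{1/4}}{\nu(x)}\quad(i=1,2),\qquad\phi_3(x)=\frac{X_3^{1/4}e^{\tau x}}{\nu(x)}.$$

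The required identity follows from (6) and (10). The functions are slow by (5) and $\tau\le1/X_3$.

If $s=1$, then $\eta_Q=0$. Otherwise $s^2\le\delta_1^2\varepsilon Y/X_3$. The identity

$$\frac{\sin s\theta}{\sin\theta}=\sum_{k=0}^{s-1}\cos\big((s-1-2k)\theta\big),$$

together with Lemmas 1 and 2, shows that on $Q$

$$|\eta_Q|\lesssim s^2\theta^2+s^4/d^2\lesssim s^2X_3/Y\le\delta_1^2\varepsilon.$$

Hence $|\eta_Q|\le\varepsilon/2$ for small $\delta_1$.

**Sampling.** For $i=1,2,3$, let $\Phi_i=\chi_{X_i}\phi_i$, extended by zero to $\mathbb Z$. Let $\Phi_0$ extend $\phi_0$ linearly to zero over $X_0$ steps on each side. Each $\Phi_i$ is slow at scale $X_i$ on $\mathbb Z$ and is supported on $O(X_i)$ points.

For such a function, write $\Phi(x)=\int_{-\pi}^\pi\hat\Phi(\xi)e^{\mathrm i\xi x}\,\mathrm d\xi$. Cauchy-Schwarz with the weight $1+X^2\xi^2$, followed by Parseval's identity, gives

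$$\|\hat\Phi\|_1^2\lesssim\frac1X\sum_x\Big(|\Phi(x)|^2+X^2|\Phi(x+1)-\Phi(x)|^2\Big)\lesssim1.$$

Draw $\xi_0,\dots,\xi_3$ independently with densities $|\hat\Phi_i|/\|\hat\Phi_i\|_1$, and put

$$\Xi_Q=\prod_{i=0}^3\|\hat\Phi_i\|_1\,\frac{\hat\Phi_i(\xi_i)}{|\hat\Phi_i(\xi_i)|}\,e^{\mathrm i\xi_ix_i}.$$

This random weight is separable and has modulus $O(1)$ on all triples. By properties 2 and 3, the expectation of $\Xi_Q\psi_Q$ is $(1+\eta_Q)\chi_Q$ on $Q$ and zero on all other paths.

Take $M$ independent copies of $\Xi_Q$ for each cell, and set

$$w=\frac1M\sum_Q\sum_{k=1}^M\Xi_{Q,k}\,\psi_Q.$$

On each path, $|\mathbb Ew-1|\le\varepsilon/2$, and $w$ is a sum of $BM$ independent terms of modulus $O(H/M)$. Hoeffding's inequality, applied to the real and imaginary parts, gives an absolute constant $\delta_2>0$ such that

$$\Pr\big(|w-\mathbb Ew|>\varepsilon/2\big)\le4\exp\Big(-\frac{\delta_2M\varepsilon^2}{BH^2}\Big).$$

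There are at most $(L+1)^3$ paths. For a suitable $M\asymp BH^2\varepsilon^{-2}\log L$, some realization therefore satisfies $|w-1|\le\varepsilon$ on all of them. It has

$$R\le8BM\lesssim H^2\varepsilon^{-2}\log^7L$$

products, which is the stated bound. Its amplification is $O(BL^2e^{\beta/4})$, and this is at most $2^\beta$ when $C_0$ is large enough.

The two parities can be sampled separately. For the even cells $H$ may be replaced by $1$, which gives the last assertion of the theorem. ∎
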